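\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prog}{\mathrm{prog}}
\newcommand{\sN}{\mathsf{N}}

\title{A Short Proof of the Optimal Complexity in Non-Convex\\
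Decentralized Learning over Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized learning, the communication graph often changes from one round
to the next. For smooth non-convex stochastic problems on such networks, Huang
and Yuan proved the lower bound
$\Omega\big(\frac{\sigma}{\sqrt{nT}}+\frac{1}{T(1-\beta)}\big)$ and showed that
it is tight up to logarithmic factors. Their proof of the lower bound uses two
hard instances, a distance on sequences of graphs, and three lemmas from other
papers.

This paper gives a shorter proof that imports no lemma and covers the same range
of parameters. A single instance yields both terms. Its objective is built by
composing one sigmoid with itself, and its network is analyzed through a parity
invariant. We also give a short proof of the matching upper bound.
\end{abstract}

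\section{Introduction}

\textbf{Decentralized optimization.}
In decentralized optimization, $n$ nodes minimize the average of their local
losses without a server. Each node samples gradients of its own loss, with
variance at most $\sigma^2$, and exchanges messages with its neighbors. For
non-convex losses, the basic question is how small the squared gradient norm of
the average can be made within $T$ samples per node and $T$ rounds of
communication.

\medskip\noindent
\textbf{Time-varying communication pattern.}
Mobility, link failures and scheduling all change the set of neighbors over
time. We work in the model where the graph may change arbitrarily, provided that
each round multiplies the disagreement among the nodes by a factor of at most
$\beta<1$.

\medskip\noindent
\textbf{Prior results in theoretical limits.}
For static networks, the limits were found in \cite{scaman} for strongly convex
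problems and in \cite{lu,yuan} for non-convex stochastic problems. For
time-varying networks, \cite{kovalev} settled the strongly convex case using star
graphs whose center rotates through a group of relay nodes. Huang and Yuan
\cite{hy} enlarged the center from a node to a set, obtaining \emph{sun-shaped
graphs}. This led to their main theorem: the lower bound
$\Omega\big(\frac{\sigma}{\sqrt{nT}}+\frac{1}{T(1-\beta)}\big)$ for every
$n\ge2$ and every $\beta\le1-1/n$. They matched it, up to logarithms, with a
gradient tracking method called MC-DSGT.

\medskip\noindent
\textbf{Challenges.}
Much of the work behind this lower bound lies outside \cite{hy}. The proof quotes
the estimates for the hard function of \cite{carmon,arjevani}, a splitting of
that function from \cite{huang}, and a tail bound from \cite{lu}. A short
self-contained proof needs a hard function whose properties can be read off its
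formula.

The network is a second source of length. In \cite{kovalev,hy}, two working
groups are kept far apart in both directions by a third, idle group. For
sun-shaped graphs, \cite{hy} does this by defining an effective distance and
computing it by cases.

\medskip\noindent
\textbf{Main results.}
This paper simplifies both parts of the argument, as well as the upper bound.
\begin{itemize}
\item We show that it suffices to delay messages in \emph{one} direction. Idle
nodes and effective distances are then unnecessary, and one invariant covers all
admissible $n$ and $\beta$ (Theorem~\ref{thm:sweep}).
\item We prove the lower bound (Theorem~\ref{thm:lower}) from one instance, based
on the chain
\[
\sum_j\phi\big(y_j+\phi(y_{j-1})\big),\qquad \phi(z)=3\arctan(z^3).
\]
Its analysis needs only the chain rule and Markov's inequality.
\item We recover the rate of MC-DSGT (Theorem~\ref{thm:upper}) by measuring whole
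trajectories in one norm. One scalar inequality replaces the coupled error
recursions.
\end{itemize}
Table~\ref{tab:compare} compares the ingredients.

\begin{table}[t]
\centering\small
\caption{Ingredients of the original proofs and of the present ones.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
\textbf{Ingredient}&\textbf{Huang and Yuan \cite{hy}}&\textbf{This paper}\\
\midrule
Hard instances&two, tuned separately&one\\
Hard function&two lemmas quoted from \cite{arjevani,huang}&one sigmoid
(Lemma~\ref{lem:link})\\
Roles of the nodes&two working groups and relays&odd and even\\
Communication delay&effective distance, by cases&one invariant\\
Weight matrices&Laplacian spectrum&a projection\\
Gradient noise&tail bound quoted from \cite{lu}&Markov's inequality\\
Upper bound&$2\times2$ recursion and its inverse&one scalar inequality\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent
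\textbf{Other related works.}
Several ideas below are borrowed. Non-convex zero-chains come from \cite{carmon},
as does the argument that inspects the first small coordinate, where all
contributions to the derivative have the same sign. Hiding the next coordinate
behind a Bernoulli variable comes from \cite{arjevani} and was used for $n$ nodes
in \cite{lu}. Dividing a chain among nodes by parity goes back to
\cite{as,scaman}. Rotating centers and sun-shaped graphs are due to
\cite{kovalev} and \cite{hy}, respectively.

The later finite-sum lower bound for time-varying networks in \cite{metelev}
still relies on the hard function of \cite{carmon,arjevani}. Other chains have
recently appeared in other settings. The closest is that of
\cite[Section~4.1.1]{pan}, which smooths the minimum of one coordinate and a
threshold set by the previous one, using a piecewise defined approximation of the
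positive part. The chain of \cite[Appendix~D]{peng} uses two piecewise polynomial
gates. Ours uses one analytic function and has no pieces to check. We are not
aware of an earlier use of this chain or of the one-directional sweep.

For the upper bound, \cite{hy} adapts the analysis of \cite{xin}. We keep its
descent step and treat the consensus error by a mean-square version of the
small-gain argument of \cite{nedic}. Stochastic gradient tracking under weaker
connectivity assumptions is studied in \cite{alghunaim,song}.

\section{Problem setup}

\textbf{Problem setup.}
The nodes $i\in[n]=\{1,\dots,n\}$ jointly solve
\[
\min_{x\in\RR^d}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),
\]
where only node $i$ has access to $f_i$. We place the origin at the common
starting point, so $x^{(0)}=0$.

\paragraph{Assumptions.} The model is that of \cite{hy}.
\begin{itemize}
\item \textbf{Function class.} The class $\cF_L^\Delta$ is defined by the next
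assumption, with no restriction on $d$.
\begin{assumption}[\textsc{Cost functions}]
Every $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\end{assumption}

\item \textbf{Gradient oracle class.} A query of node $i$ at $x$ returns
$O_i(x;\zeta)$, where $\zeta$ is drawn independently for each query. The class
$\cO_{\sigma^2}$ is defined as follows.
\begin{assumption}[\textsc{Gradient stochasticity}]
At every $x$, the reply $O_i(x;\zeta)$ has mean $\nabla f_i(x)$ and
$\EE\|O_i(x;\zeta)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{assumption}

\item \textbf{Decentralized communication.} In round $t=0,1,\dots$, messages
travel one step along the edges of a graph $G^t$ on $[n]$.

\item \textbf{Weight matrix class.} Let $J=\frac1n\one\one^\top$. The graphs
carry a fixed sequence of matrices from the class $\cW_{n,\beta}$, defined as
follows.
\begin{assumption}[\textsc{Weight matrix}]
An off-diagonal entry $w^t_{i,j}$ of $W^t$ vanishes unless $G^t$ has an edge from
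$j$ to $i$. Moreover, $W^tJ=JW^t=J$ and $\|W^t-J\|_2\le\beta$.
\end{assumption}

\item \textbf{Algorithm class.} Algorithms in $\cA_{\{W^t\}}$ communicate by
partial averaging: in round $t$, each node $j$ sends a message $m_j$, and node
$i$ receives $\sum_jw^t_{i,j}m_j$. They are also zero-respecting. To state this
precisely, say that a node \emph{knows} a coordinate once that coordinate has
been nonzero in one of its oracle replies or in a vector it has received. The
query points, messages and model copies of a node are supported on coordinates
that it knows. The output $\hat x$ is supported on coordinates known to at least
one node. An algorithm has \emph{budget} $T$ if it uses at most $T$ rounds and at
most $T$ queries per node, in any order.
\end{itemize}

\noindent\textbf{Notations.}
We write $[x]_j$ for the $j$-th coordinate of $x$, and $\prog(x)$ for the largest
$j$ with $[x]_j\ne0$, where $\prog(0)=0$. The \emph{level} of a node is the
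largest index of a coordinate it knows, or $0$ if there is none. Thus
$\prog(\hat x)$ is at most the highest final level. All congruences are
modulo~$2$.

\section{Sun-shaped graphs and one-directional sweeps}

\begin{definition}[\textsc{Sun-shaped graph} \cite{hy}]
For a set of centers $\cC\subseteq[n]$, the undirected graph $\cS_{n,\cC}$ joins
two distinct nodes exactly when at least one of them belongs to $\cC$. In
particular, $\cS_{n,[n]}$ is complete.
\end{definition}

In our instance, odd nodes will be unable to advance from an odd level by their
own queries, and even nodes from an even level. That is, for every node $i$ and
integer $q\ge0$,
\begin{equation}\label{eq:parity}
\prog(x)\le q\ \text{ and }\ q\equiv i
\quad\Longrightarrow\quad\prog(O_i(x;\zeta))\le q .
\end{equation}
Sustained progress therefore requires round trips between the two classes. We
sweep the center set through the even nodes. During a sweep, odd nodes hear only
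from even nodes that have not yet been centers, and those have nothing new to
report. The result is the following theorem, proved in
Appendix~\ref{app:sun}.

\begin{theorem}\label{thm:sweep}
Let $n\ge2$ and $\beta\in[0,1-\frac1n]$. Some sequence of sun-shaped graphs on
$[n]$ has both of the following properties.
\begin{itemize}
\item[(1)] Its graphs carry weight matrices $W^t\in\cW_{n,\beta}$.
\item[(2)] If the oracles obey \eqref{eq:parity}, every algorithm in
$\cA_{\{W^t\}}$ that uses at most $T\ge1$ rounds satisfies
$\prog(\hat x)<8(1-\beta)T+2$, however many queries it makes.
\end{itemize}
\end{theorem}

\section{Lower Bound}

We can now state the main theorem, which is the lower bound of \cite{hy}. The
proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let
$L,\Delta,\sigma>0$, $n\ge2$, $\beta\in[0,1-\frac1n]$ and $T\ge1$. One can choose
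losses $\{f_i\}\subseteq\cF_L^\Delta$, oracles $\{O_i\}\subseteq\cO_{\sigma^2}$
and matrices $\{W^t\}\subseteq\cW_{n,\beta}$ on sun-shaped graphs so that every
algorithm in $\cA_{\{W^t\}}$ with budget $T$ has
\begin{equation}\label{eq:lower}
\EE\|\nabla f(\hat x)\|^2\ \ge\ c\,\min\left\{\Delta L,\
\left(\frac{\Delta L\sigma^2}{nT}\right)^{\frac12}
+\frac{\Delta L}{T(1-\beta)}\right\}.
\end{equation}
\end{theorem}

\begin{remark}
The minimum with $\Delta L$ loses nothing. The proof in \cite{hy} assumes
$T=\Omega(\sigma^2/(n\Delta L))$ and $T=\Omega(1/(1-\beta))$. In that range the
sum in \eqref{eq:lower} is $O(\Delta L)$, so \eqref{eq:lower} is the bound stated
there. For smaller $T$ the minimum is necessary, because the starting point
already has $\|\nabla f(0)\|^2\le2\Delta L$.
\end{remark}

\section{Upper Bound}

We next show that Theorem~\ref{thm:lower} is tight up to a logarithm. Stack the
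local vectors as the rows of $n\times d$ matrices. Fix an integer $R\ge1$ and let
$U_r=W^{(r+1)R-1}\cdots W^{rR}$. Let row $i$ of $\vg^{(k)}$ be the mean of $R$
oracle replies at $x_i^{(k)}$. The method MC-DSGT of \cite{hy} starts from
$\vx^{(0)}=0$ and $\vh^{(0)}=J\vg^{(0)}$, and for $0\le k<K$ sets
\begin{equation}\label{eq:alg}
\vx^{(k+1)}=U_{2k}\big(\vx^{(k)}-\gamma\vh^{(k)}\big),\qquad
\vh^{(k+1)}=U_{2k+1}\big(\vh^{(k)}+\vg^{(k+1)}-\vg^{(k)}\big).
\end{equation}
As in \cite{hy}, the initial exact average is not charged, and $T=KR$ measures
the budget up to a factor of two.\footnote{The pseudocode in \cite{hy} also
replaces $\vg^{(0)}$ by its average. The analysis there treats $\vg^{(0)}$ as the
matrix of local samples, and we follow the analysis.}

\begin{theorem}\label{thm:upper}
Let $L,\Delta,\sigma>0$, $n\ge1$, $\beta\in[0,1)$ and $K\ge1$. Put $\rho=\beta^R$
and $\bar x^{(k)}=\frac1n\sum_ix_i^{(k)}$. Under Assumptions 1--3, with the step
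size \eqref{eq:step}, the error
$\cE=\frac1{K+1}\sum_{k=0}^K\EE\|\nabla f(\bar x^{(k)})\|^2$ satisfies
\begin{equation}\label{eq:upper}
\cE=O\left(\left(\frac{\Delta L\sigma^2}{nT}\right)^{\frac12}+\frac{R\Delta L}{T}
+\left(\frac{\rho^4\Delta^2L^2R\sigma^2}{(1-\rho)^3T^2}\right)^{\frac13}
+\frac{\rho^2R\Delta L}{T(1-\rho)^2}\right).
\end{equation}
In particular, $R=\lceil\ln(2n)/(1-\beta)\rceil$ gives
\begin{equation}\label{eq:upper2}
\cE=O\left(\left(\frac{\Delta L\sigma^2}{nT}\right)^{\frac12}
+\frac{\Delta L\ln(2n)}{T(1-\beta)}\right).
\end{equation}
\end{theorem}

The bound \eqref{eq:upper} implies the one in \cite{hy}, which has $\rho^2$ in
place of $\rho^4$. The proof is in Appendix~\ref{app:upper} and is independent of
the lower bound.

\section{Conclusion}

The lower bound of Huang and Yuan follows from one chain of sigmoids, shared
between odd and even nodes. Progress along the chain is limited both by the
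number of sweeps of the network and by the number of successful oracle calls.
These two counts give the two terms of the optimal rate.

\appendix

\section{Sun-shaped Graph}\label{app:sun}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
Let $k=\lceil n(1-\beta)\rceil$ and $m=\lfloor n/(2k)\rfloor\ge0$. Since
$mk\le\lfloor n/2\rfloor$, there are disjoint sets $\cC_1,\dots,\cC_m$ of $k$
even nodes each. A \emph{sweep} consists of $m+1$ rounds with center sets
\[
\cC_1,\ \dots,\ \cC_m,\ [n],
\]
together with the queries made before each of these rounds. The sequence of
graphs repeats this sweep forever.

(1) Let $\cC$ be one of the center sets, and let $r=n-|\cC|\le n-k\le\beta n$.
Let $Q$ be the orthogonal projection onto the vectors that vanish on $\cC$ and
sum to zero. Put $W=J+\frac rnQ$. Then $WJ=JW=J$ and
$\|W-J\|_2\le r/n\le\beta$. For distinct $i,j\notin\cC$ we have $Q_{ij}=-1/r$,
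so $w_{i,j}=0$, as the graph requires.

(2) Suppose that all levels are at most an even number $q$ when a sweep begins.
Call an even node \emph{used} once it has served as a center in this sweep. Until
the last round of the sweep, the levels obey the bounds
\[
\text{unused even nodes: }\le q,\qquad
\text{odd nodes: }\le q+1,\qquad
\text{used even nodes: }\le q+2 .
\]
Indeed, queries preserve these bounds by \eqref{eq:parity}. In each of the first
$m$ rounds, the centers are unused when they send, so all other nodes hear
nothing beyond coordinate $q$. The centers themselves hear nothing beyond $q+2$,
and they become used. This proves the bounds, and after the last round all levels
are still at most $q+2$.

By induction from $q=0$, all levels are at most $2s$ throughout the first $s$
sweeps. A run with at most $T$ rounds, including any final queries, fits within
$\lfloor T/(m+1)\rfloor+1$ sweeps. Since $n(1-\beta)\ge1$, we have
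$k\le2n(1-\beta)$, and so $m+1>\frac n{2k}\ge\frac1{4(1-\beta)}$. Therefore
$\prog(\hat x)\le\frac{2T}{m+1}+2<8(1-\beta)T+2$.
\end{proof}

\section{Lower Bound}\label{app:lower}

The hard function is a sum of copies of the following \emph{link}.

\begin{lemma}\label{lem:link}
There are a smooth function $\ell:\RR^2\to\RR$ and a constant $c_0>0$ such that
\begin{itemize}
\item[(a)] $|\ell|\le\frac12$, $\|\nabla\ell\|\le1$ and $\|\nabla^2\ell\|_2\le1$
everywhere;
\item[(b)] both partial derivatives of $\ell$ are nonnegative everywhere and
vanish at $(0,0)$;
\item[(c)] $\partial_v\ell(u,v)\ge c_0$ whenever $|u|\ge1>|v|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\phi(z)=3\arctan(z^3)$, so that $\phi'(z)=9z^2/(1+z^6)$. Put
\[
\ell(u,v)=\frac{\phi(v+\phi(u))}{M},\qquad\text{which gives}\qquad
\nabla\ell(u,v)=\frac{\phi'(v+\phi(u))}{M}\,\big(\phi'(u),\,1\big).
\]
The functions $\phi,\phi',\phi''$ are bounded, so (a) holds for a large absolute
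constant $M$. Property (b) holds because $\phi'\ge0$ and $\phi(0)=\phi'(0)=0$. If
$|u|\ge1>|v|$, then $2<|\phi(u)|<5$, and hence $1<|v+\phi(u)|<6$. This gives (c)
with $c_0=\min_{1\le|z|\le6}\phi'(z)/M>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the graphs and matrices of Theorem~\ref{thm:sweep}, and set
\[
D_1=\frac{\sqrt{nT\Delta L}}{\sigma},\quad D_2=(1-\beta)T,\quad
D=\max\{1,\min\{D_1,D_2\}\},\quad d=\lceil10D\rceil,\quad
\epsilon=\sqrt{\frac{\Delta L}{d}}.
\]

(Step 1: the losses.) For $x\in\RR^d$, write $y_0=1$ and $y_j=L[x]_j/\epsilon$
for $j\in[d]$. Each node owns the links of its own parity:
\[
f_i(x)=\frac{\epsilon^2}{L}\sum_{j\in[d],\ j\equiv i}\ell(y_{j-1},y_j).
\]
The links of one node involve disjoint sets of variables, so $\nabla^2f_i$ is
block diagonal. By (a), $f_i$ is $L$-smooth, its partial derivatives are at most
$\epsilon$ in absolute value, and $|f_i|\le d\epsilon^2/(2L)=\Delta/2$. Hence
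$\{f_i\}\subseteq\cF_L^\Delta$.

Suppose that $\prog(x)\le q$. The links $j\ge q+2$ are evaluated at $(0,0)$, so
by (b) they contribute nothing to the gradient. If $q\equiv i$, then node $i$
does not own link $q+1$. Thus
\begin{equation}\label{eq:chain}
\prog(\nabla f_i(x))\le q+1,\qquad\text{and}\qquad
\prog(\nabla f_i(x))\le q\ \text{ if }q\equiv i.
\end{equation}

Next suppose that $[x]_d=0$. Let $j\in[d]$ be the first index with $|y_j|<1$, so
that $|y_{j-1}|\ge1$. At least $\lfloor n/2\rfloor\ge n/3$ nodes own link $j$,
and by (c) they have $[\nabla f_i(x)]_j\ge c_0\epsilon$. By (b), all other nodes
have $[\nabla f_i(x)]_j\ge0$. Therefore
\begin{equation}\label{eq:large}
\prog(x)<d\quad\Longrightarrow\quad\|\nabla f(x)\|\ge c_0\epsilon/3 .
\end{equation}

(Step 2: the oracles.) Let $p=\epsilon^2/(\epsilon^2+\sigma^2)$ and
$Z\sim\mathrm{Bernoulli}(p)$. Define $O_i(x;Z)$ to be $\nabla f_i(x)$ with
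coordinate $\prog(x)+1$, if it exists, multiplied by $Z/p$. This oracle is
unbiased, and its variance is at most $\epsilon^2(1/p-1)=\sigma^2$. By
\eqref{eq:chain}, it obeys \eqref{eq:parity}.

Draw in advance the $T$ Bernoulli variables of each node, and let $S$ be the sum
of all $nT$ of them. Communication does not raise the highest level in the
network. By \eqref{eq:chain}, a query raises it by at most the value of its
variable $Z$. Hence $\prog(\hat x)\le S$, where
\[
\EE S=nTp\le\frac{nT\epsilon^2}{\sigma^2}=\frac{D_1^2}{d}.
\]

(Step 3: the error.) If $D\ge D_2$, Theorem~\ref{thm:sweep} gives
$\prog(\hat x)<8D+2\le d$. Otherwise $D\ge D_1$, and Markov's inequality gives
$\PP(S\ge d)\le D_1^2/d^2\le1/100$. In both cases $\prog(\hat x)<d$ with
probability at least $0.99$. By \eqref{eq:large} and $d\le11D$,
\[
\EE\|\nabla f(\hat x)\|^2\ge0.99\,\frac{c_0^2\Delta L}{9d}
\ge\frac{c_0^2}{100}\cdot\frac{\Delta L}{D}
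=\frac{c_0^2}{100}\min\left\{\Delta L,\
\max\left\{\left(\frac{\Delta L\sigma^2}{nT}\right)^{\frac12},
\frac{\Delta L}{T(1-\beta)}\right\}\right\}.
\]
The larger of two numbers is at least half their sum, so \eqref{eq:lower} holds
with $c=c_0^2/200$.
\end{proof}

\section{Upper Bound}\label{app:upper}

\subsection{Preliminary}

\textbf{Notation.}
Let $\Pi=I-J$, $\kappa=\rho/(1-\rho)$ and $\nu=\sigma/\sqrt R$. A bar denotes the
average of the rows. Let $\nabla F(\vx)$ have rows $\nabla f_i(x_i)$, and let
$\ve^{(k)}=\vg^{(k)}-\nabla F(\vx^{(k)})$. On sequences of random $n\times d$
matrices we use the norm
\[
\sN(\vu)=\Big(\frac1{n(K+1)}\sum_{k=0}^K\EE\|\vu^{(k)}\|_F^2\Big)^{1/2},
\]
padding with zero any sequence defined only for $k<K$. All iterates have finite
second moments, by induction from Assumptions 1 and 2.

\medskip\noindent
\textbf{Step size.} We define $\gamma$ by
\begin{equation}\label{eq:step}
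\frac1\gamma=2L+4\kappa^2L+\left(\frac{KL\nu^2}{n\Delta}\right)^{\frac12}
+\left(\frac{K\rho\kappa^3L^2\nu^2}{\Delta}\right)^{\frac13}.
\end{equation}

\begin{lemma}\label{lem:gain}
Let $\vy^{(0)}=0$ and $\vy^{(k+1)}=P_k(\vy^{(k)}+\vu^{(k)})$ for $0\le k<K$,
where the $P_k$ are deterministic, $\|P_k\|_2\le\rho$ and $\sN(\vu)<\infty$. Then
$\sN(\vy)\le\kappa\,\sN(\vu)$. If $\vu$ is a martingale difference sequence, then
$\sN(\vy)\le\sqrt{\rho\kappa}\,\sN(\vu)$.
\end{lemma}

\begin{proof}
The triangle inequality gives $\sN(\vy)\le\rho(\sN(\vy)+\sN(\vu))$, which is the
first claim. In the martingale case $\EE\langle\vy^{(k)},\vu^{(k)}\rangle=0$, so
$\sN(\vy)^2\le\rho^2(\sN(\vy)^2+\sN(\vu)^2)$. The second claim follows because
$\rho^2/(1-\rho^2)\le\rho\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Averaging the rows in \eqref{eq:alg} gives $\bar h^{(k)}=\bar g^{(k)}$ and
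$\bar x^{(k+1)}=\bar x^{(k)}-\gamma\bar g^{(k)}$. We use the latter formula to
define $\bar x^{(K+1)}$ as well. Put $X=\sN(\Pi\vx)$ and $G=\sN(J\vg)$.

(Step 1: consensus.) The matrix $U_r-J$ is a product of $R$ factors $W^t-J$, so
its norm is at most $\rho$. We have $\Pi\vx^{(0)}=\Pi\vh^{(0)}=0$ and
\begin{align*}
\Pi\vx^{(k+1)}&=(U_{2k}-J)\big(\Pi\vx^{(k)}-\gamma\Pi\vh^{(k)}\big),\\
\Pi\vh^{(k+1)}&=(U_{2k+1}-J)\big(\Pi\vh^{(k)}
+[\nabla F(\vx^{(k+1)})-\nabla F(\vx^{(k)})]+\ve^{(k+1)}-\ve^{(k)}\big).
\end{align*}
By linearity, $\Pi\vh$ is the sum of the responses to three inputs. The bracketed
input has norm at most $L(2X+\gamma G)$, because
$\vx^{(k+1)}-\vx^{(k)}=\Pi\vx^{(k+1)}-\Pi\vx^{(k)}-\gamma J\vg^{(k)}$. Each of
the two noise inputs is a martingale difference sequence of norm at most $\nu$.
Lemma~\ref{lem:gain} gives
\[
X\le\gamma\kappa\,\sN(\Pi\vh)
\le\gamma\kappa^2L(2X+\gamma G)+2\gamma\kappa\sqrt{\rho\kappa}\,\nu .
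\]
Since $\gamma\kappa^2L\le1/4$, we get
$X\le\gamma G/2+4\gamma\kappa\sqrt{\rho\kappa}\,\nu$. As $\gamma L\le1/2$, this
implies
\begin{equation}\label{eq:consensus}
L^2X^2\le\gamma LG^2+32\gamma^2\rho\kappa^3L^2\nu^2 .
\end{equation}

(Step 2: descent.) The conditional mean of $\bar g^{(k)}$ is
$v^{(k)}=\frac1n\sum_i\nabla f_i(x_i^{(k)})$. Put
$V^2=\frac1{K+1}\sum_{k=0}^K\EE\|v^{(k)}\|^2$. Independence of the samples gives
$G^2\le V^2+\nu^2/n$. By smoothness,
\[
\EE f(\bar x^{(k+1)})\le\EE f(\bar x^{(k)})
-\gamma\,\EE\langle\nabla f(\bar x^{(k)}),v^{(k)}\rangle
+\frac{\gamma^2L}2\,\EE\|\bar g^{(k)}\|^2 .
\]
Apply the identity $2\langle w,v\rangle=\|w\|^2+\|v\|^2-\|w-v\|^2$ and the bound
$\|\nabla f(\bar x^{(k)})-v^{(k)}\|^2\le\frac{L^2}n\|\Pi\vx^{(k)}\|_F^2$. Summing
over $0\le k\le K$ yields
\[
\cE\le\frac{2\Delta}{\gamma K}-V^2+\gamma LG^2+L^2X^2 .
\]
Now use \eqref{eq:consensus}, then $2\gamma LG^2\le V^2+2\gamma L\nu^2/n$, and
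finally the last two terms of \eqref{eq:step}:
\[
\cE\le\frac{2\Delta}{\gamma K}+\frac{2\gamma L\nu^2}n
+32\gamma^2\rho\kappa^3L^2\nu^2\le\frac{36\Delta}{\gamma K}.
\]
Substituting \eqref{eq:step} and $K=T/R$ gives \eqref{eq:upper}.

(Step 3: the choice of $R$.) Call the first two terms of \eqref{eq:upper} $a$ and
$b$. The other two are $(n\rho\kappa^3a^2b)^{1/3}$ and $\kappa^2b$. For
$R=\lceil\ln(2n)/(1-\beta)\rceil$ we have $\rho\le e^{-(1-\beta)R}\le1/(2n)$ and
$\kappa\le1$. Both terms are then at most $a+b$, which proves
\eqref{eq:upper2}.\qed

\begin{remark}
The value of $R$ chosen in \cite{hy}, rounded up, is also covered. It ensures
$\rho\le1/2$ and $n\rho^2\le(1-\beta)R\,a/b$, where $(1-\beta)R$ is logarithmic
in the parameters. Then $\kappa\le1$ and
$n\rho\kappa^3a^2b\le2n\rho^2a^2b\le2(1-\beta)R\,a^3$, so \eqref{eq:upper} is
$\tilde O\big(a+\frac{\Delta L}{T(1-\beta)}\big)$.
\end{remark}

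\end{document}
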